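\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDRl}{\underline{\mathrm{FDR}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\artanh}{artanh}

\title{How far random signs protect the Benjamini--Hochberg procedure\\ in large one-factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian one-factor model, the false discovery rate (FDR) of the two-sided Benjamini--Hochberg
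(BH) procedure can exceed its value under independence, $\alpha\pi_0$, by a factor of order
$\sqrt{\log(1/\alpha)}$. The known examples align the signs of the effects with the loadings. We
determine how much inflation remains when the signs are random, in the limit of many tests. For
$\alpha\le0.1$, and for arbitrary loadings and effect sizes, the limiting FDR is at most
$(1+\log2)\,\alpha\pi_0$. At each such level, exchangeable designs with a small proportion of nulls
attain the constant $1+\log 2$ to within $4\cdot10^{-5}$, and the gap vanishes as $\alpha\to0$. The
level $\alpha$ can be exceeded as well: for some $\delta>0$ and all small $\alpha$, equicorrelated
noise with effects $\pm\Theta$ gives $\FDR\ge(1+\delta)\alpha$. This answers a question of
\citet{sun2026} in the negative. Finally we locate the onset of failure. Among equicorrelated designs
with symmetric effects, the smallest correlation at which the limiting FDR can exceed $\alpha$ is
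$\exp\{-(A+o(1))/(4\alpha)\}$ as $\alpha\to0$, where $A=\max_y y\phi(y)/\Phi(y)\approx0.2945$.
\end{abstract}

\section{Introduction}

Consider the statistics
\begin{equation}\label{eq:model}
z_j=\theta_j+b_jF+(1-b_j^2)^{1/2}e_j,\qquad j=1,\dots,p,
\end{equation}
where $F,e_1,e_2,\dots$ are independent standard normal variables. We apply BH at level $\alpha$ to the
$p$-values $2\Phib(|z_j|)$, and write $\pi_0$ for the proportion of nulls, $\theta_j=0$. The classical
bound $\FDR\le\alpha\pi_0$ \citep{bh1995,by2001} does not extend to this model. \citet{dobriban2026}
found a design with $\FDR>\alpha$, and \citet{lei2026} proved that the worst case in \eqref{eq:model} is
$\{1/(2\sqrt\pi)+o(1)\}\,\alpha\sqrt{\log(1/\alpha)}$ as $\alpha\to0$. \citet{wei2026} obtained the same
asymptotics for any fixed number of factors, and the bound $O(\alpha\log(1/\alpha))$ for every
correlation matrix.

In these counterexamples one sign of $F$ pulls all the signals towards zero together.
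\citet{sun2026} isolates this effect as the \emph{shift} term of an expansion of the large-$p$ FDR in the
size of the loadings. The term vanishes in \emph{exchangeable} designs, where effects are assigned
independently of the loadings, if the effects are symmetric. What is left is negative when nulls
dominate the rejections; in the one exchangeable example of that paper in which it is positive, the FDR
is about $\alpha/10$. Sun therefore asks whether $\FDR\le\alpha$ holds in exchangeable designs however
strong the correlation. An expansion for a fixed design cannot decide this, nor tell how large a
violation might be. We settle both points for \eqref{eq:model}, in the same large-$p$ limit.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item The worst case under random signs. For $\alpha\le0.1$, the supremum of the limiting FDR divided by
  $\alpha\pi_0$, over all one-factor designs with random signs, lies between $1.6931$ and
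  $1+\log2=1.69314\ldots$, and it tends to $1+\log 2$ as $\alpha\to0$ (Theorem~\ref{thm:main}). The lower
  bound comes from exchangeable designs with small $\pi_0$. The upper bound allows the sizes of the
  effects to depend on the loadings.
\item A violation of the level $\alpha$ by a fixed factor, for all small $\alpha$, in exchangeable designs
  with symmetric effects (Theorem~\ref{thm:level} and Corollary~\ref{cor:level}).
\item The critical correlation. For equicorrelated noise, symmetric effects and small $\alpha$, the
  limiting FDR is at most $\alpha$, whatever the sparsity and the effect sizes, below a correlation of
  $\exp\{-(A+o(1))/(4\alpha)\}$, and the constant $A$ cannot be improved (Theorem~\ref{thm:critical}).
\end{enumerate}

Limits of BH conditional on a common factor go back to \citet{finner2007}. \citet{roquain2011} give exact
formulas for one-sided equicorrelated tests, and \citet{reiner2007} studies two-sided tests by
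low-dimensional analysis and simulation. We borrow several ideas. The bracketing of the threshold is from
\citet{dobriban2026}. Steering the threshold by a continuum of signals with loading near one is from
\citet{lei2026}, and the logarithmic gain from a threshold that follows a null $p$-value is the mechanism of
\citet{guo2008} and \citet{su2018}. Lemma~\ref{lem:integral} is a continuous form of the summation by parts in
\citet{by2001}. Theorem~\ref{thm:critical} starts from Corollary~1 of \citet{sun2026}, where the positive
correction due to strong signals was first noticed.

\section{The large-\texorpdfstring{$p$}{p} limit and an integral inequality}\label{sec:limit}

A \emph{design} is a law $\nu$ for the pair $(\theta,b)$, with $|b|$ bounded away from one and
$\pi_0=\nu(\theta=0)>0$. Put $\pi_1=1-\pi_0$, and let $\nu_0$ be the law of $b$ given $\theta=0$. The design is
\emph{symmetric}, or has random signs, if $(-\theta,b)$ has the same law as $(\theta,b)$. It is
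\emph{equicorrelated}, with correlation $\rho\in(0,1)$, if $b\equiv\sqrt\rho$. A symmetric equicorrelated
design is exchangeable in the sense of \citet[Corollary~1]{sun2026}. All our designs are symmetric, so we may
assume $b\ge0$. We write $\sigma=(1-b^2)^{1/2}$.

Let $T(c)=2\Phib(c)$, with inverse $c_t$, and let $\lambda=\phi/\Phib$. With $Z$ standard normal and $\pm$ an
independent fair sign, define
\[
q_{\theta,b}(c,f)=\P\big(|\pm\theta+bf+\sigma Z|\ge c\big),\qquad
L_b(c,f)=\frac{q_{0,b}(c,f)}{T(c)},\qquad
\psi(c,f)=\frac{\alpha}{T(c)}\int q_{\theta,b}(c,f)\,d\nu .
\]
These functions are continuous, and even in $f$. The cutoff $c$ is \emph{feasible} at $f$ if $\psi(c,f)\ge1$,
which forces $c\ge c_\alpha$. The limiting BH threshold $\tau(f)$ is the largest value of $T(c)$ over feasible
$c$, or $0$ if there is none. The limiting FDR is
\begin{equation}\label{eq:limit}
\FDR_\infty=\alpha\pi_0\int J_b\,\nu_0(db),\qquad J_b=\E\big[L_b(c_{\tau(F)},F)\,;\ \tau(F)>0\big].
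\end{equation}

This is the quantity studied by \citet{sun2026}. Take any sequence of models \eqref{eq:model} with loadings
bounded away from $\pm1$, in which the null proportion and the empirical laws of the null and non-null pairs
$(\theta_j,b_j)$ converge to those of $\nu$. Theorem~2 of that paper gives $\FDR\to\FDR_\infty$ under the
following crossing condition: for almost every $f$, $\tau(f)>0$ and $\psi(\cdot,f)>1$ at points arbitrarily
close to $c_{\tau(f)}$. Our upper bounds are statements about $\FDR_\infty$. Our lower bounds hold, without the
crossing condition, for
\[
\FDRl=\min\Big\{\FDR_\infty,\ \liminf_{p\to\infty}\FDR\Big\},
\]
so they give violations at all large finite $p$. They rest on the next lemma. All proofs are in
Appendix~\ref{app:proofs}.

\begin{lemma}[Bracketing, after \citealp{dobriban2026}]\label{lem:bracket}
In an equicorrelated design, let $c^-(f)<c^+(f)$ be measurable functions on a Borel set $E\subset[0,\infty)$.
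Suppose that $\psi(c,f)<1$ for all $c\le c^-(f)$, and that $\psi(c^+(f),f)>1$. Then
\[
\FDRl\ge\alpha\pi_0\int_E2\phi(f)\min_{c^-(f)\le c\le c^+(f)}L_b(c,f)\,df .
\]
\end{lemma}

For the upper bounds we condition on one null statistic, with loading $b$. Let
\[
M(x,f)=\frac1\sigma\exp\Big\{-\frac{b^2(x^2+f^2)}{2\sigma^2}\Big\}\cosh\frac{bxf}{\sigma^2}
\]
be the even part of the Mehler kernel, so that $L_b(c,f)=\E[M(Z,f)\mid Z\ge c]$. Given that the null has absolute
value $x$, the density of $|F|$ is $g_x(f)=2\phi(f)M(x,f)$, which is the density of $|bx+\sigma Z|$. Let $S_x$ be
its survival function. Given that the absolute value is at least $x$, the density is
$\bar g_x(f)=2\phi(f)L_b(x,f)$. For $x'>x$ the ratio $g_{x'}/g_x$ is nondecreasing in $f\ge0$, and hence so is
$\bar g_x/g_x$.

\begin{lemma}\label{lem:integral}
For $t>0$ let $A_t$ be the closed set $\{f\ge0:\tau(f)\ge t\}$, and for $t\le\alpha$ let
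$\gamma(t)=\int_{A_t}(g_{c_t}-\bar g_{c_t})$. Then
\[
J_b\le1+\liminf_{\epsilon\downarrow0}\int_\epsilon^\alpha\gamma(t)\,\frac{dt}t .
\]
\end{lemma}

\begin{remark}[Unimodal effects]\label{rem:unimodal}
If $A_t$ is a half-line, then $\gamma(t)\le0$. This is the case when $\theta$ is symmetric and unimodal given $b$,
because $\psi(c,f)$ then increases with $|f|$. Such designs have $\FDR_\infty\le\alpha\pi_0$, so the effects in
any example must have a mode away from zero.
\end{remark}

\section{The constant \texorpdfstring{$1+\log2$}{1+log 2}}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le0.1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $\epsilon>0$ there is a symmetric equicorrelated design with
  \[\FDRl\ge\big(1+\log2-2e^{-4c_\alpha^2}-\epsilon\big)\,\alpha\pi_0 .\]
  Here $2e^{-4c_\alpha^2}<4\cdot10^{-5}$.
\item Every symmetric one-factor design satisfies $\FDR_\infty\le(1+\log2)\,\alpha\pi_0$.
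\end{enumerate}
\end{theorem}

The example in (a) has $\rho$ near one and $\pi_0$ near zero. Its effects are $\pm(2X+\eta)$, where $T(X)$ is
uniform on $[\alpha/2,\alpha]$ and $\eta>0$ is small. As $|F|$ grows, half of the signals move outwards and stay
rejected. The other half move inwards, and they leave the rejection region at the rate that keeps the threshold
just above the common $p$-value $u$ of the nulls. This continues until the inward half is used up, at
$u=\alpha/2$. The FDR divided by $\alpha\pi_0$ is then close to
\[
\int_{\alpha/2}^{\alpha}\frac{du}u+\int_0^{\alpha/2}\frac{du}{\alpha/2}=\log2+1 .
\]

Part (b) says that unequal loadings cannot do better. It is easy to see that increasing $|F|$ can at most halve
the fraction of statistics beyond a \emph{fixed} cutoff. That alone does not control the threshold, since
$\psi(\cdot,f)$ need not be monotone, and a small loss of rejections can move its first crossing a long way. The
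key fact is that such a collapse is brief. Define $d(y)$ by $T(y+d(y))=T(y)/2$, and for $2t\le\alpha$ put
\[
h_t(f)=\max\{f,\tfrac23\}+d(\hat f),\qquad \hat f=\min\{\max(f,c_\alpha),\,c_{2t}\}.
\]

\begin{lemma}[Recovery of the threshold]\label{lem:recovery}
Let $2t\le\alpha\le0.1$ and $f\ge0$. In a symmetric design, $\tau(f)\ge2t$ implies $\tau(f')\ge t$ for all
$f'\ge h_t(f)$.
\end{lemma}

Between $f$ and $h_t(f)$ we have no information on $\tau$. The next lemma bounds what a null can gain in this
window, whatever its loading.

\begin{lemma}[Cost of the window]\label{lem:window}
Let $2t\le\alpha\le0.1$, $0<b<1$, $x_0=c_{2t}$, $x=c_t$ and $x'>x$. For $l\ge0$ and $h=h_t(l)$,
\[
\int_l^h(g_x-g_{x'})_+\ \le\ \{S_{x'}(h)-S_x(h)\}+\{S_x(l)-S_{x_0}(l)\}.
\]
\end{lemma}

The two lemmas give $\gamma(t)\le\Pi(t)-\Pi(2t)$ for a function $\Pi$ with values in $[0,1]$. The integral in
Lemma~\ref{lem:integral} then telescopes to at most $\log2$.

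\section{Exceeding the nominal level}\label{sec:level}

Since $\pi_0$ is small in Theorem~\ref{thm:main}(a), that example has $\FDR<\alpha$. To exceed $\alpha$, the
relative gain must outweigh $\pi_1$. We therefore take rare signals, and leave enough independent noise for the
signals still to dominate the rejections when the factor starts to remove them.

\begin{theorem}\label{thm:level}
For every $\rho_0\in(0,1)$ there is $a_0$ with the following property. Let $\rho\in[\rho_0,1)$ and
$\alpha\in(0,1)$ satisfy $a:=\{(1-\rho)\log(1/\alpha)\}^{1/2}\ge a_0$. Then the symmetric equicorrelated design
with correlation $\rho$, $\pi_1=a^{-2}$ and effects $\pm(1+\rho)\,c_{\alpha\pi_1}$ has
\[
\FDRl\ge\alpha\Big(1+\frac{\rho}{11a}\Big).
\]
\end{theorem}

Take $\rho_0=\frac12$ and $\rho=1-a_0^2/\log(1/\alpha)$, and combine the result with Theorem~\ref{thm:main}(b).

\begin{corollary}\label{cor:level}
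There is $\delta>0$ such that, for all sufficiently small $\alpha$, the supremum of $\FDRl/\alpha$ over symmetric
exchangeable one-factor designs lies in $[1+\delta,\,1+\log2]$.
\end{corollary}

Exchangeability and symmetry thus do not give FDR control even to first order as $\alpha\to0$.

\section{The critical correlation}\label{sec:critical}

\paragraph{Scope.} This section concerns symmetric equicorrelated designs and small levels. For a fixed design
in the dense regime, the expansion of \citet{sun2026} gives $\FDR_\infty<\alpha$ once $\rho$ is small enough. We
ask how small $\rho$ must be for control to hold in all designs at once. This includes designs whose threshold is so
small that the expansion does not apply. Let $\rho_c(\alpha)$ be the infimum of the correlations of the symmetric
equicorrelated designs with $\FDR_\infty>\alpha$. Let
\[
A=\max_{y>0}\frac{y\phi(y)}{\Phi(y)}\approx0.2945,
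\]
and let $y_0\approx0.84$ be a maximizer.

\begin{theorem}\label{thm:critical}
Fix $\epsilon\in(0,0.1)$. For all sufficiently small $\alpha$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item At $\rho=\exp\{-(A-2\epsilon)/(4\alpha)\}$, some symmetric equicorrelated design with effects $\pm\Theta$
  has $\FDRl>\alpha$.
\item If $\rho\le\exp\{-(A+2\epsilon)/(4\alpha)\}$, every symmetric equicorrelated design with correlation $\rho$
  has $\FDR_\infty\le\alpha$.
\end{enumerate}
Consequently $\alpha\log\rho_c(\alpha)\to-A/4$ as $\alpha\to0$.
\end{theorem}

The constant comes from a balance of two curvatures. At a cutoff $c$, the nulls make up a fraction of about
$\alpha$ of the rejections, and their count has relative curvature about $c^2$ in a common shift of the noise. The
count of signals has relative curvature at least $-A$, a value reached by effects near $c+y_0$. The total can
decrease with $|F|$ only if $\alpha c^2\lesssim A$, and such a cutoff needs $\pi_1\gtrsim e^{-A/(2\alpha)}$. The
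gain is of order $\rho^2$, and it has to exceed $\pi_1$.

\section{Discussion}

In the large-$p$ one-factor model, random signs reduce the worst inflation over $\alpha\pi_0$ from order
$\sqrt{\log(1/\alpha)}$ to $1+\log2$. For $\alpha\le0.1$, running BH at level $0.59\,\alpha$ therefore gives
$\FDR_\infty\le\alpha\pi_0$ with no knowledge of the loadings. Random signs do not remove the inflation. A signal
that is already rejected adds nothing by moving outwards, whereas its mirror image can be lost by moving inwards, so
the two do not cancel. Moreover, signals can dominate the rejections while $\pi_0$ is close to one. This is why the
positive correction found by \citet{sun2026} can carry the FDR past $\alpha$.

Open questions:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Does Theorem~\ref{thm:main}(b) hold for every finite $p$? What is the constant with several factors?
\item What is the limit of the supremum in Corollary~\ref{cor:level}? We have not tried to optimize $\delta$.
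\item Does Theorem~\ref{thm:critical}(b) extend to exchangeable designs with unequal loadings?
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Facts about the normal tail.}
For $y>0$ we have $y<\lambda(y)<y+1/y$ and $\lambda'=\lambda(\lambda-y)\in(0,1)$, and $\lambda$ is convex
\citep{sampford1953}. Also $\E[Z\mid Z\ge y]=\lambda(y)$ and $\E[Z^2\mid Z\ge y]=1+y\lambda(y)$. Since
$\int_y^{y+d(y)}\lambda=\log2$, the function $d$ is decreasing and $d\le(\log2)/\lambda$.

Now let $y\ge c_{0.1}=1.6448\ldots$, and recall that $c_{0.05}=1.9599\ldots$ Then
$\lambda'(y)\ge\lambda'(c_{0.1})>0.86$, and so
\begin{equation}\label{eq:facts}
d(y)\le0.316,\qquad \frac{d(y)}{y+d(y)}\le0.161,\qquad \lambda(y)-y\ge\max\Big\{d(y),\frac1{2y}\Big\}.
\end{equation}
On the same range,
\begin{equation}\label{eq:dmono}
y\mapsto d(y)\{y+d(y)\}\quad\text{is nondecreasing.}
\end{equation}
Indeed, $x=y+d(y)$ has derivative $\lambda(y)/\lambda(x)$. The derivative of the product is therefore
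$[\lambda(y)d-x\{\lambda(x)-\lambda(y)\}]/\lambda(x)\ge d\{\lambda(y)-x\}/\lambda(x)\ge0$.

\paragraph{Lemma~\ref{lem:bracket}.}
For $f\in E$ we have $c_{\tau(f)}\in[c^-,c^+]$, which gives the bound for $\FDR_\infty$. Given $F=\pm f$, the
statistics are independent. The empirical CDFs $\widehat G$ of all $p$-values and $\widehat G_0$ of the null
$p$-values converge uniformly, almost surely, to $t\psi(c_t,f)/\alpha$ and $tL_b(c_t,f)$; this part of
\citet[Theorem~2]{sun2026} does not use the crossing condition. The two strict inequalities imply that the BH
threshold $\hat\tau=\sup\{t:\alpha\widehat G(t)\ge t\}$ eventually lies in $[T(c^+),T(c^-)]$. The false discovery
proportion equals $\alpha(\pi_0+o(1))\widehat G_0(\hat\tau)/\hat\tau$ \citep[Lemma~1]{sun2026}. Fatou's lemma
completes the proof.

\paragraph{Lemma~\ref{lem:integral}.}
Let $U=T(|bF+\sigma Z|)$, which is uniform, and write $\tau=\tau(F)\le\alpha$. Then
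$J_b=\E[\one\{U\le\tau\}/\tau]$, with $0/0=0$, and
\[
\frac{\one\{U\le\tau\}}\tau=\int_U^\infty\big(\one\{\tau\ge U\}-\one\{\tau\ge t\}\big)\frac{dt}{t^2}.
\]
The expectation of this quantity on $\{U>\epsilon\}$ is
\[
\int_\epsilon^\alpha\P(\tau\ge t\mid U=t)\,\frac{dt}t-\int_\epsilon^\alpha\P(\epsilon<U\le t,\ \tau\ge t)\,\frac{dt}{t^2}.
\]
The first probability is $\int_{A_t}g_{c_t}$, and the second is at least $t\int_{A_t}\bar g_{c_t}-\epsilon$. The
expectation is thus at most $1+\int_\epsilon^\alpha\gamma(t)\,dt/t$. Let $\epsilon\downarrow0$ and use monotone
convergence.

\paragraph{Lemma~\ref{lem:recovery}.}
We first prove two inequalities for a single pair $(\theta,b)$. Write $q=q_{\theta,b}$, and let $c\ge c_{0.1}$ and
$f\ge0$. The first inequality is
\begin{equation}\label{eq:half}
q(c+d(c),f')\ge\tfrac12\,q(c,f)\qquad\text{for all }f'\ge\max\{f,\tfrac23\}+d(c).
\end{equation}
For the second, suppose that $f\ge c$ and $d(f)\le e\le d(c)$. Define $c'$ by $T(c')=T(c)-T(c+e)$. Then
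\begin{equation}\label{eq:split}
q(c+e,f+e)+q(c',f+e)\ge q(c,f).
\end{equation}
In this setting $c+e\le c'\le f+e$. The left inequality follows from $e\le d(c)$, and the right one from
$T(c')\ge T(f)-T(f+e)\ge T(f+e)$.

\emph{Step 1 (moving the cutoff and the factor together).} Let $\theta=0$. Put $\xi=bxf/\sigma^2$ and
\[
N(x,f)=M(x,f)(1-b\tanh\xi)=\exp\Big\{-\frac{b^2(x^2+f^2)}{2\sigma^2}\Big\}\cosh(\xi-\artanh b).
\]
Differentiating $q(x,f)=\Phib((x-bf)/\sigma)+\Phib((x+bf)/\sigma)$ gives
\begin{equation}\label{eq:flow}
(\partial_x+\partial_f)\,q=-2\phi(x)N .
\end{equation}
With $\vartheta=\tanh(\xi-\artanh b)$ we also have
\[
\partial_x\log N=b(f\vartheta-bx)/\sigma^2,\qquad \partial_f\log N=b(x\vartheta-bf)/\sigma^2 .
\]
Since $\artanh b\le b/\sigma^2$, we have $\xi\ge xf\artanh b$.

If $xf\ge1$, then $\vartheta\ge0$ and $\tanh\xi\ge b$. Hence $N\le\sigma^2M$ and $\partial_xN\ge-b^2xM$. Using
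$xT(x)\le2\phi(x)$, we get
\[
-\partial_x(TN)\le2\phi\,\sigma^2M+b^2xTM\le2\phi M=-\partial_xq .
\]
Both $TN$ and $q$ vanish as $x\to\infty$, so integration gives
\begin{equation}\label{eq:NL}
T(x)N(x,f)\le q(x,f)\qquad\text{if }xf\ge1 .
\end{equation}
If $xf\ge2$, then $\vartheta\ge b$. In that region $N$ is therefore nondecreasing in the direction $(1,1)$, and it is
nondecreasing in $x$ as long as $x\le f$.

\emph{Step 2 (nulls).} Still with $\theta=0$, the function $q$ is nondecreasing in $f\ge0$. So in \eqref{eq:half} we may
assume $f\ge\frac23$ and $f'=f+d(c)$. Then $cf\ge1$, and \eqref{eq:flow} and \eqref{eq:NL} give
$\frac{d}{dv}\log q(c+v,f+v)\ge-\lambda(c+v)$. Integrating over $[0,d(c)]$ proves \eqref{eq:half}. In
\eqref{eq:split} we have $cf\ge2$, so
\begin{align*}
q(c,f)-q(c+e,f+e)&=\int_0^e2\phi(c+v)N(c+v,f+v)\,dv\\
&\le T(c')N(c+e,f+e)\le T(c')N(c',f+e)\le q(c',f+e).
\end{align*}

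\emph{Step 3 (signals).} Let $Y=|\theta+\sigma Z|$. Since $\pm\theta+\sigma Z$ is symmetric,
\[
q_{\theta,b}(c,f)=\tfrac12\E\,n_{c,f}(Y),\qquad n_{c,f}(y)=\one\{y+bf\ge c\}+\one\{|y-bf|\ge c\}.
\]
The density of $Y$, relative to its density at $\theta=0$, is proportional to $\cosh(\theta y/\sigma^2)$, which is
nondecreasing. Suppose a function is nonpositive to the left of some point and nonnegative to the right of it. If its mean
at $Y$ is nonnegative for $\theta=0$, it is then nonnegative for every $\theta$.

For \eqref{eq:half}, apply this to $2n_{c+d(c),f'}-n_{c,f}$. The first term is $0$ for $y<c+d(c)-bf'$, and at least $2$
otherwise. For \eqref{eq:split}, apply it to $n_{c+e,f+e}+n_{c',f+e}-n_{c,f}$. For $y<c'-b(f+e)$ the middle term is $0$,
and $n_{c+e,f+e}\le n_{c,f}$ because $b\le1$. For all other $y$ the first two terms are each at least $1$, because
$c'\ge c+e$. This proves \eqref{eq:half} and \eqref{eq:split} for all $\theta$.

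\emph{Step 4 (the threshold).} Let $c=c_{\tau(f)}\in[c_\alpha,c_{2t}]$, which is feasible at $f$, and let $f'\ge h_t(f)$.
If $f'\ge\max\{f,\frac23\}+d(c)$, integrate \eqref{eq:half} against $\nu$. This shows that $c+d(c)$ is feasible at $f'$,
so $\tau(f')\ge T(c)/2\ge t$.

Otherwise $d(\hat f)<d(c)$, so $c<\hat f\le f$, and $e=f'-f$ satisfies $d(f)\le d(\hat f)\le e<d(c)$. Integrate
\eqref{eq:split} against $\nu$. Since $T(c+e)+T(c')=T(c)$, at least one of $c+e$ and $c'$ is feasible at $f'$. Hence
\[
\tau(f')\ge T(c')\ge T(\hat f)-T(\hat f+e)\ge T(\hat f)/2\ge t .
\]

\paragraph{Lemma~\ref{lem:window}.}
Let $\Delta=S_{x'}-S_x\ge0$. Its derivative $g_x-g_{x'}$ is positive before some point $f_*$ and negative after it. If
$l\ge f_*$, the left side of the claim is $0$. If $h\le f_*$, it is $\Delta(h)-\Delta(l)$. The claim holds in both cases,
since $S_x\ge S_{x_0}$. So assume $l<f_*<h$. The left side is then $\Delta(f_*)-\Delta(l)$, and we must show that
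\begin{equation}\label{eq:goal}
\Delta(f_*)\le\Delta(h)+B,\qquad\text{where }B=S_{x'}(l)-S_{x_0}(l).
\end{equation}

\emph{Step 1 (the position of the window).} We have
$\partial_y\log g_y(f)=(b/\sigma^2)\{f\tanh(byf/\sigma^2)-by\}$. For $y\ge x$ this is nonpositive at $f=bx$. It is also
nonpositive at $f=1$. That is clear if $v=by\ge1$. If $v<1$, then $y^2\ge3$ gives
$v/\sigma^2\le v/(1-v^2/3)\le\artanh v$, by comparing power series. Hence $f_*\ge\max\{1,bx\}$.

Write $d=d(x_0)=x-x_0$ and $w=d(\hat l)\in[d,0.316]$. Since $h>1$, we must have $l>\frac23$ and $h=l+w$. We claim that
$bw\le d$. If $l\ge x_0$, then $w=d$. Otherwise $\hat l\ge l$, so $bx<h\le\hat l+w$, and \eqref{eq:dmono} gives
$w\,bx\le w(\hat l+w)\le dx$. It follows that $0\le w-bd\le\sigma^2w$.

From now on we measure $f$, $l$, $h$ and $f_*$ in units of $\sigma$. Let $(\mu_0,\mu,\mu')=(b/\sigma)(x_0,x,x')$ and
$\delta_0=\mu-\mu_0$. The three laws become those of $|m+Z|$ for $m=\mu_0,\mu,\mu'$. By the above and \eqref{eq:facts},
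\[
f_*\ge\max\{1,\mu\},\qquad\delta_0\le0.161\,\mu,\qquad 0\le h-(l+\delta_0)\le0.316 .
\]

\emph{Step 2 (two estimates).} Let $j_m(f)=\phi(f-m)(1-e^{-2mf})$. Then $\Delta(f)=\int_\mu^{\mu'}j_m(f)\,dm$ and
$B=\int_{\mu_0}^{\mu'}j_m(l)\,dm$. Since $j_m(f)=2f\phi(f)e^{-m^2/2}\int_0^m\cosh(vf)\,dv$, the function
$\Delta(f)/\{f\phi(f)\}$ is log-convex. Thus $(\log\Delta)''\ge-1-f^{-2}$, and because $\Delta'(f_*)=0$,
\begin{equation}\label{eq:flat}
\Delta(f)\ge\Delta(f_*)\exp\big[-\tfrac12\{1+\min(f,f_*)^{-2}\}(f-f_*)^2\big].
\end{equation}
Next let $0\le\delta\le\delta_0$. By the concavity of $1-e^{-v}$, for $m\ge\mu$ the ratio
$j_{m-\delta}(l)/j_m(l+\delta)$ is at least $(m-\delta)l/\{m(l+\delta)\}$. Therefore
\begin{equation}\label{eq:shift}
B\ge\int_\mu^{\mu'}j_{m-\delta}(l)\,dm\ge0.839\Big(1-\frac\delta{l+\delta}\Big)\Delta(l+\delta).
\end{equation}

\emph{Step 3 (three cases).} Suppose first that $l+\delta_0\ge f_*+0.68$. For $y\ge0$ we have
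$\Phib(y+0.68)/\Phib(y)\le2\Phib(0.68)<\frac12$. Hence
\[
S_{x_0}(l)\le2\Phib(l-\mu_0)\le2\Phib(f_*-\mu+0.68)\le\Phib(f_*-\mu)\le S_x(f_*).
\]
Also $S_{x'}(l)\ge S_{x'}(f_*)$, so $B\ge\Delta(f_*)$.

Suppose next that $f_*\le l+\delta_0<f_*+0.68$. Then $h-f_*<1$, and \eqref{eq:flat} gives
$\Delta(h)\ge0.36\,\Delta(f_*)$. With $\delta=f_*-l$, \eqref{eq:shift} gives
$B\ge0.839^2\Delta(f_*)\ge0.70\,\Delta(f_*)$.

Finally suppose that $l+\delta_0<f_*$. Both $h$ and $l+\delta_0$ are within $0.316$ of $f_*$, and
$l+\delta_0\ge0.684f_*$. By \eqref{eq:flat}, $\Delta(h)\ge0.9\,\Delta(f_*)$ and $\Delta(l+\delta_0)\ge0.85\,\Delta(f_*)$.
With $\delta=\delta_0$, \eqref{eq:shift} gives $B\ge0.64\,\Delta(l+\delta_0)\ge0.5\,\Delta(f_*)$. So \eqref{eq:goal} holds
in every case.

\paragraph{Theorem~\ref{thm:main}.}
(a) Fix a small $\eta>0$, and take the effects $\pm(2X+\eta)$ with $T(X)$ uniform on $[\alpha/2,\alpha]$. Fix
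$f\in(c_\alpha+\eta,3c_\alpha)$, and let $\rho\uparrow1$ and $\pi_0\downarrow0$. In the limit, half of the statistics have
absolute value $2X+\eta+f>3c_\alpha$, and half have absolute value $|2X+\eta-f|$. Since $f-2X-\eta<c_\alpha$, the latter
reaches a cutoff $c\ge c_\alpha$ exactly when $X\ge(c+f-\eta)/2$. The limit law is continuous, so uniformly for
$c\in[c_\alpha,3c_\alpha]$,
\[
\psi(c,f)\to T(x(c))/T(c),
\]
where $x(c)$ is the point of $[c_\alpha,c_{\alpha/2}]$ nearest to $(c+f-\eta)/2$.

The function $c-x(c)$ is strictly increasing, and it vanishes at $C(f)=\min\{f-\eta,c_{\alpha/2}\}$. So any short
interval centred at $C(f)$ is eventually a bracket in the sense of Lemma~\ref{lem:bracket}. On that interval
$q_{0,b}(c,f)\to1$ uniformly, because $C(f)<f$. By Lemma~\ref{lem:bracket} and Fatou's lemma, letting the interval shrink,
\[
\liminf\frac{\FDRl}{\alpha\pi_0}\ge\int_{c_\alpha+\eta}^{3c_\alpha}\frac{2\phi(f)}{T(C(f))}\,df .
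\]
As $\eta\downarrow0$, the right side tends to
\[
\int_{T(3c_\alpha)}^\alpha\frac{du}{\max(u,\alpha/2)}=\log2+1-\frac{2T(3c_\alpha)}\alpha .
\]
Finally $T(3c)/T(c)\le e^{-4c^2}$, since $\lambda(y)>y$.

(b) By \eqref{eq:limit} it suffices to show $J_b\le1+\log2$. As $J_0\le1$, let $b>0$. Put $l(t)=\min A_t$ and
$\Pi(t)=S_{c_t}(l(t))$, with $\Pi(t)=0$ if $A_t$ is empty. In particular $\Pi(t)=0$ for $t>\alpha$. We claim that
\begin{equation}\label{eq:tele}
\gamma(t)\le\Pi(t)-\Pi(2t),\qquad 0<t\le\alpha .
\end{equation}
If $A_{2t}$ is empty, this follows from $\gamma(t)\le\int_{A_t}g_{c_t}\le\Pi(t)$. Otherwise $2t\le\alpha$. Use the notation
of Lemma~\ref{lem:window} with $l=l(2t)\ge l(t)$. By Lemma~\ref{lem:recovery},
$[h,\infty)\subset A_t\subset[l(t),\infty)$. Splitting $A_t$ at $l$ and $h$, and then using Lemma~\ref{lem:window}, we get for
every $x'>x$
\begin{align*}
\int_{A_t}(g_x-g_{x'})&\le\{S_x(l(t))-S_x(l)\}+\int_l^h(g_x-g_{x'})_+-\{S_{x'}(h)-S_x(h)\}\\
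&\le S_x(l(t))-S_{x_0}(l)=\Pi(t)-\Pi(2t).
\end{align*}
Since $\bar g_x$ is a mixture of the densities $g_{x'}$ with $x'>x$, \eqref{eq:tele} follows. It gives
$\int_\epsilon^\alpha\gamma(t)\,dt/t\le\int_\epsilon^{2\epsilon}\Pi(t)\,dt/t\le\log2$. Now apply Lemma~\ref{lem:integral}.

\paragraph{Theorem~\ref{thm:level}.}
All limits are as $a\to\infty$, uniformly in $\alpha$ and in $\rho\ge\rho_0$. Let $c_0=c_{\alpha\pi_1}$ and $n=\sigma c_0$.
Since $a^2\le\log(1/\alpha)$, we have $c_0^2\sim c_\alpha^2\sim2\log(1/\alpha)$ and $n\sim\sqrt2\,a$. Write
\[
f=bc_0+\sigma w,\quad|w|\le\sqrt a,\qquad\qquad c=c_0+v/c_0\in[c_\alpha,\,c_0+1/c_0].
\]
Then $f>0$, $v=O(\log a)$ and $T(c)=\alpha\pi_1e^{-v}(1+o(1))$.

\emph{Step 1 (the threshold).} We have $(c-bf)/\sigma=n+v/n-bw\ge a$, so the nulls are rejected with probability at most
$e^{-a^2/2}=o(\pi_1)$. The positive signals have conditional mean $(1+2\rho)c_0+b\sigma w$, and are rejected with probability
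$1-o(1)$. The negative signals have conditional mean $-c_0+b\sigma w$, and are rejected with probability $\Phi(-bw)+o(1)$.
Hence, uniformly in $v$ and $w$,
\[
\psi(c,f)=e^v\{\beta(w)+o(1)\},\qquad\beta(w)=\tfrac12\{1+\Phi(-bw)\}\in[\tfrac12,1].
\]
So Lemma~\ref{lem:bracket} applies, with brackets on which $v=-\log\beta(w)+o(1)$.

\emph{Step 2 (the null tail).} For $c$ in the bracket, let $X$ be a standard normal variable conditioned on $X\ge c$, and let
$\zeta=b(X-c_0)/\sigma$. Then $\E\zeta=(b/n)(v+1+o(1))$ and $\E\zeta^2=O(n^{-2})$. Keeping one of the two terms of the folded
normal density gives
\[
2\sigma\phi(f)L_b(c,f)=\sigma\,\E g_X(f)\ge\E\phi(w-\zeta)\ge\phi(w)+w\phi(w)\,\E\zeta-O(n^{-2}).
\]
Integrate over $|w|\le\sqrt a$, with $df=\sigma\,dw$. This yields
\[
\frac{\FDRl}{\alpha\pi_0}\ge1+\frac bn\big\{\E[-Z\log\beta(Z)]-o(1)\big\}.
\]
By Gaussian integration by parts,
\[
\E[-Z\log\beta(Z)]=\E\frac{b\,\phi(bZ)}{1+\Phi(-bZ)}\ge\frac{b}{2\sqrt{2\pi(1+\rho)}}\ge\frac b{4\sqrt\pi}.
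\]
Since $\pi_0=1-a^{-2}$, we obtain $\FDRl/\alpha\ge1+\{\rho/(4\sqrt{2\pi})-o(1)\}/a$. It remains to note that
$4\sqrt{2\pi}<11$.

\paragraph{Theorem~\ref{thm:critical}.}
By Theorem~\ref{thm:main}(b), designs with $\pi_0<\frac12$ have $\FDR_\infty<\alpha$, so we assume $\pi_0\ge\frac12$. In both
parts $\rho\le e^{-0.02/\alpha}$. All estimates below are for small $\alpha$ and are uniform over designs. We write $\Ot(x)$ for
a quantity bounded by $x$ times a fixed power of $1/\alpha$, and we put $\omega=e^{-1/(4\alpha^2)}$.

With $\theta$ drawn from the design, nulls included, let
\[
H(c,m)=\E\Big[\Phib\Big(\frac{c-\theta-m}\sigma\Big)+\Phib\Big(\frac{c+\theta+m}\sigma\Big)\Big],\qquad
\Psi(c,m)=\frac{\alpha H(c,m)}{T(c)} .
\]
Thus $\psi(c,f)=\Psi(c,bf)$, and $\Psi$ is even in $m$. Subscripts on $H$ and $\Psi$ denote derivatives. With $k(y)=y\phi(y)$,
\begin{equation}\label{eq:curv}
\sigma^2H_{mm}=\E\Big[k\Big(\frac{c-\theta-m}\sigma\Big)+k\Big(\frac{c+\theta+m}\sigma\Big)\Big].
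\end{equation}

\emph{Step 1 (the crossing is transversal).} We show that
\begin{equation}\label{eq:trans}
\Psi_c(c,0)\ge\alpha\qquad\text{whenever }2\le c\le2\alpha^{-1/2}\text{ and }\Psi(c,0)\ge\tfrac12 .
\end{equation}
Let $x=c/\sigma$, $r(z)=\E[e^{-\theta^2/(2\sigma^2)}\cosh(\theta z/\sigma)]$ and $R(x)=\E[r(Z)\mid Z\ge x]$. Then
$\Psi(c,0)=\alpha R(x)\Phib(x)/\Phib(c)$, so $R\ge2$. The function $r$ is convex with $r(0)\le1$, so
$r(z)-1\ge(r(x)-1)z/x$ for $z\ge x$. Averaging over $z$ gives $R-1\ge(r(x)-1)\lambda(x)/x$. Together with \eqref{eq:facts}
this implies
\[
R'=\lambda(x)\{R-r(x)\}\ge(R-1)\{\lambda(x)-x\}\ge R/(4x).
\]
The factor $\Phib(c/\sigma)/\Phib(c)$ has logarithmic derivative $\Ot(\rho)$. Hence
$\partial_c\log\Psi(c,0)\ge1/(4c)-\Ot(\rho)$, which gives \eqref{eq:trans}.

\emph{Step 2 (smoothness).} Suppose that $2\le\bar c\le\alpha^{-1/2}$ and $\Psi(\bar c,0)\le1$. By \eqref{eq:trans},
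$\Psi(c,0)\le\max\{\frac12,1-\alpha(\bar c-c)\}$ on $[2,\bar c]$. There is a constant $K$ such that, for $i\le4$ and all real $y$,
\[
|\Phib^{(i)}(y)|\le K\alpha^{-i}\Phib(y)+\omega ;
\]
to see this, treat $y\le1/\alpha$ and $y>1/\alpha$ separately. On the box $[2,\bar c+\alpha]\times[-\alpha,\alpha]$ we have
$T(c)\ge e^{-1/\alpha}\ge\omega$. The derivatives of $H$ of order $i$ are therefore $O(\alpha^{-i}(H+T))$ there. The case $i=1$
shows that $H+T$ changes by a bounded factor over a distance $\alpha$, so $H=O(T/\alpha)$ on the box. Thus all derivatives of
$\Psi$ of order at most four are $\Ot(1)$ on the box. As $\Psi$ is even in $m$, it follows that
\begin{equation}\label{eq:early}
\Psi(c,bf)\le\max\{\tfrac12,\,1-\alpha(\bar c-c)\}+\Ot(\rho)\qquad\text{for }2\le c\le\bar c,\ |f|\le1/\alpha .
\end{equation}

\emph{Step 3 (a uniform form of Sun's expansion).} Suppose that $\Psi(c_*,0)=1$ for some $c_*\le\alpha^{-1/2}$, and let
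$|f|\le1/\alpha$. By \eqref{eq:trans}, \eqref{eq:early} and Taylor's theorem, the first crossing is transversal and lies at
\[
c_{\tau(f)}=c_*-\rho f^2\,\frac{\Psi_{mm}}{2\Psi_c}+\Ot(\rho^2),
\]
with derivatives taken at $(c_*,0)$. For $0\le x\le1/\alpha$ we have $M(x,f)=1+\frac\rho2(x^2-1)(f^2-1)+\Ot(\rho^2)$, and for
larger $x$ we have $M(x,f)\le2e^x$. So for $|c-c_*|\le\alpha$,
\[
\partial_cL_b=\lambda(c)(L_b-M)=\tfrac\rho2(f^2-1)\,\ell(c)+\Ot(\rho^2+\omega),
\]
where $\ell(c)=\lambda(c)\{1+c\lambda(c)-c^2\}\ge1$.

Now $\E L_b(c_*,F)=1$ exactly. The event $|F|>1/\alpha$ contributes at most $\omega$ to this mean and to $J_b$, because
$L_b(c_*,f)\le e^{1/\alpha}$ and $L_b(c_{\tau(f)},f)\le1/(\alpha\pi_0)$. Subtracting, and using $\E[F^2(F^2-1)]=2$, we get
\begin{equation}\label{eq:expansion}
J_b=1-\rho^2\,\frac{\ell(c_*)\Psi_{mm}}{2\Psi_c}+\Ot(\rho^3+\omega).
\end{equation}
Arbitrarily short brackets are available for $|f|\le1/\alpha$. By Lemma~\ref{lem:bracket}, the same expansion therefore holds for
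$\FDRl/(\alpha\pi_0)$.

\emph{Step 4 (part (a)).} Let $c_*^2=(A-\epsilon)/\alpha$ and $\Theta=c_*+\sigma y_0$, and choose $\pi_1$ so that
$\Psi(c_*,0)=1$. Then $\pi_1\Phi(y_0)\sim T(c_*)/\alpha$. We have $2k(c_*/\sigma)\sim c_*^2T(c_*)$ and $k(-y_0)=-A\Phi(y_0)$, so
\eqref{eq:curv} gives
\[
\Psi_{mm}(c_*,0)=\alpha c_*^2-A+o(1)=-\epsilon+o(1).
\]
By \eqref{eq:expansion}, $\FDRl\ge\alpha\pi_0(1+\alpha^{K'}\rho^2)$ for some constant $K'$. On the other hand,
$\pi_1=\Ot(e^{-(A-\epsilon)/(2\alpha)})=\Ot(\rho^2e^{-\epsilon/(2\alpha)})$. Hence $\FDRl>\alpha$.

\emph{Step 5 (part (b), low cutoffs).} Let $c_1^2=(A+\epsilon)/\alpha$, and suppose that $\Psi(c_1,0)\ge1$. Then Step~3 applies
with some $c_*\le c_1$, and it gives $J_b\le1+\Ot(e^{-(A+2\epsilon)/(2\alpha)})$. From
$T(c_*)/\alpha=H(c_*,0)\le T(c_*)+\pi_1$ we get $\pi_1\ge T(c_1)\ge\alpha e^{-(A+\epsilon)/(2\alpha)}$. So $J_b\le1+\pi_1$, and
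$\FDR_\infty\le\alpha(1-\pi_1^2)$.

\emph{Step 6 (part (b), high cutoffs).} Suppose instead that $\Psi(c_1,0)<1$. We show that $\gamma(t)\le0$ for all $t\le\alpha$,
so that $J_b\le1$ by Lemma~\ref{lem:integral}. Put $x=c_t$, $f_1=2\sqrt{\log(1/\alpha)}$ and $c_2=f_1/b$. There are three cases.

(i) \emph{$x\ge c_2$.} For $f\ge f_1$ the nulls alone give
\[
\psi(c_2,f)\ge\frac\alpha4\,\frac{\Phib(\sigma c_2)}{\Phib(c_2)}\ge\frac\alpha4\,e^{f_1^2/2}\ge1 .
\]
So the complement of $A_t$ lies in $[0,f_1]\subset[0,bx]$. There $\bar g_x\le g_x$, by Step~1 of the proof of
Lemma~\ref{lem:window}. Hence $\gamma(t)\le0$.

(ii) \emph{$x<c_2$ and $A_t\subset(1/\alpha,\infty)$.} Let $f>1/\alpha$. Jensen's inequality, the convexity of $\log\cosh$ and
\eqref{eq:facts} give
\begin{align*}
\sigma^2\log\frac{L_b(x,f)}{M(x,f)}&\ge bf\tanh(bxf)\{\lambda(x)-x\}-\tfrac\rho2\{1+x\lambda(x)-x^2\}\\
&\ge\frac b{2x}\{f\tanh(bxf)-2bx\}.
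\end{align*}
The last expression is nonnegative, because $\tanh y\ge\frac34\min(1,y)$ and $bx\le f_1\le3f/8$. So $\bar g_x\ge g_x$ on $A_t$,
and $\gamma(t)\le0$.

(iii) \emph{$x<c_2$ and $l=\min A_t\le1/\alpha$.} Let $c=c_{\tau(l)}\le x$. If $l=0$, then $\Psi(c,0)=1$. If $l>0$, then $c$ is not
feasible at $0$. In both cases $H(c,0)\le T(c)/\alpha$. Also $c\ge c_1-1$, by \eqref{eq:early} with $\bar c=c_1$. Let
$m_0=\epsilon/4$. We show that $\Psi(c,\cdot)$ is at least $1$ on $[m_0,\infty)$ and convex on $[0,m_0]$. Being even, it is then
nondecreasing on $[0,m_0]$. It follows that $c$ is feasible at every $f\ge l$, so $A_t$ is a half-line and $\gamma(t)\le0$.

For $m\ge m_0$ we have $(c-m)/\sigma\le c-m_0/2$, because $\rho c\le bf_1\to0$. The nulls alone then give
$\Psi(c,m)\ge(\alpha/4)e^{m_0(c-1)/2}\ge1$.

For $m\le m_0$ we bound the integrand in \eqref{eq:curv}. If $|\theta|\le c-2$, it is at least
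$2k(c/\sigma)\ge c^2e^{-\rho c^2}T(c)$, because $k$ is convex on $[\sqrt3,\infty)$. The remaining values of $\theta$ have
probability at most $H(c,0)/\Phib(2/\sigma)=o(1)$. For those we use
\[
k(y+v)\ge-\frac{A\,\Phib(y)}{1-|v|},\qquad|v|<1 .
\]
This is clear if $y+v\ge0$. Otherwise $k(y+v)\ge-A\Phib(y+v)$ by the definition of $A$, and
$\Phib(y+v)\le\Phib(y)+|v|\phi(0)\le\Phib(y)+|v|\Phib(y+v)$. Taking $|v|=m/\sigma\le\epsilon/2$ and using
$H(c,0)\le T(c)/\alpha$, we obtain
\[
\sigma^2\Psi_{mm}(c,m)\ge(1-o(1))\,\alpha c^2e^{-\rho c^2}-\frac A{1-\epsilon/2}.
\]
The function $\alpha c^2e^{-\rho c^2}$ is unimodal in $c$. It equals $A+\epsilon-o(1)$ at $c_1-1$, and $\alpha^5f_1^2/\rho\to\infty$
at $c_2$. Since $A/(1-\epsilon/2)<A+\epsilon/2$, the right side is positive. This completes the proof.

\end{document}
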